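\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Rounds versus Dimension in the Stable Computation\\ of the Tikhonov Viscosity Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Let $f$ be convex on $\R^d$, with $L$-Lipschitz gradient and a minimizer of norm at most $R$. The minimizer $x_\eps$ of $f+\frac\eps2\|\cdot\|^2$, $0<\eps\le L$, is a $(1/\eps)$-Lipschitz function of $\nabla f$ in the uniform norm, and accelerated algorithms locate it within $R/4$ using $\mathcal O(\sqrt{L/\eps})$ gradients. We study what it costs an algorithm to inherit this Lipschitz property. We consider deterministic first-order methods with piecewise Lipschitz update rules. The rules may be nonlinear, discontinuous and coordinate-dependent, and gradients may be evaluated in parallel. Suppose that such a method is $(K/\eps)$-Lipschitz on the above class, with $K\ge2$, and locates $x_\eps$ within $R/4$ whenever $f$ is quadratic. We prove that it uses either $\Omega(L/(\eps\log K))$ sequential rounds or $\Omega(d/\log K)$ gradients. Both alternatives are attained with $K=2$, so for fixed $K$ this task has complexity $\Theta(\min\{L/\eps,d\})$ in every dimension. The proof rests on the Brouwer degree. In fixed dimension, by contrast, we construct a $(2/\eps)$-Lipschitz method that is accurate on the whole convex class and uses a number of gradients logarithmic in $L/\eps$. For accuracy on the whole class, a gap remains in intermediate dimensions.

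\tableofcontents

\section{Introduction}

We work in the Euclidean space $\R^d$ and study the problem
\begin{equation}\label{prob}
\min\{f(x):x\in\R^d\},
\end{equation}
where $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous. The solution set is assumed nonempty, and $x^*$ is its element of least norm. For $\eps>0$ put
\[
\varphi_\eps=f+\frac\eps2\|\cdot\|^2,\qquad x_\eps=x_\eps(f)=\arg\min\varphi_\eps .
\]
The viscosity curve $\eps\mapsto x_\eps$ has two classical properties. It \emph{selects} a solution, since $x_\eps\to x^*$ as $\eps\to0$. It is also \emph{stable} with respect to the data:
\begin{equation}\label{stab}
\|x_\eps(f)-x_\eps(\tilde f)\|\le\frac1\eps\,\Delta(f,\tilde f),
\qquad \Delta(f,\tilde f):=\sup_{x}\|\nabla f(x)-\nabla\tilde f(x)\| .
\end{equation}
The second property is what makes Tikhonov's method a regularization: $x^*$ itself does not depend continuously on $f$.

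Adly, Ho and Nguyen \cite{AHN} showed that the selection property survives acceleration. Their algorithm
\begin{equation}\label{triga}\tag{TRIGA}
y_k=x_k+(1-\delta\sqrt{s\eps_k})(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla\varphi_{\eps_k}(y_k)
\end{equation}
follows the viscosity curve along $\eps_k=k^{-p}$ for every $0<p<2$, under suitable conditions on $\delta$ and $s$. We ask when any algorithm of comparable speed can also retain \eqref{stab}. The answer depends on the dimension. For deterministic methods with piecewise Lipschitz rules:
\begin{itemize}
\item a method that satisfies \eqref{stab} up to a constant factor, and is accurate on quadratics, needs order $L/\eps$ sequential rounds or order $d$ gradients;
\item either resource alone is sufficient for that task;
\item in fixed dimension, stability, fast decay of the values and minimum-norm selection can be obtained together on the whole convex class, given a bound on $\|x^*\|$.
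\end{itemize}

\subsection{Related works}

\subsubsection{Inertial dynamics and algorithms with Tikhonov regularization}

The viscosity selection principle is developed in \cite{Att96}. Inertial dynamics whose damping is tied to a vanishing Tikhonov parameter were studied in \cite{ABCR,AL}. Explicit algorithms that converge strongly to $x^*$ with value rate $\mathcal O(k^{-p})$, $p<2$, appear in \cite{KL}, with two Tikhonov terms, and in \cite{AHN}, with one. Strong convergence at the critical exponent $p=2$ has since been established for related schemes by Shehu \cite{Shehu} and by Li, He and Xiao \cite{LHX}. These convergence results concern a fixed objective, whereas our question is how the iterates depend on it.

\subsubsection{Stability and lower complexity bounds}

The gradient method is stable because its steps are nonexpansive \cite{HRS}. Chen, Jin and Yu \cite{CJY} proved a polynomial trade-off between stability and speed, and showed that Nesterov's method is polynomially stable on quadratics.

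The closest works to ours are two papers of Attia and Koren. In \cite{AK21} they showed that Nesterov's method is exponentially unstable on general smooth convex functions, already for $d=1$, and asked whether another accelerated method can be polynomially stable. In \cite{AK22} they obtained stability against perturbations of a \emph{prescribed size}, by solving Tikhonov subproblems down to that size. This costs a factor logarithmic in the inverse size, so it does not give one method satisfying \eqref{stab} for all perturbations. We know of no published bound that describes how the cost of stability depends on the dimension.

Several of our ingredients are borrowed. The hard quadratics are the chain functions of classical complexity theory \cite{NY,Nes}, twisted by orthogonal matrices as in a connection Laplacian \cite{SW}. Conditioning an invariant random matrix on adaptive matrix--vector products is used, for example, in \cite{BHSW}, and determinants are studied in that query model in \cite{CHL}. Topological lower bounds for algorithms, of a different kind, go back at least to Smale \cite{Smale}. Our low-dimensional algorithm calls the integer centerpoint method \cite{BO} as a subroutine.

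\subsection{Motivation and main contributions}

In finite dimension an algorithm has ways of stabilizing itself that \eqref{triga} does not use. It can round its query points to a grid, interpolate between them, or estimate curvature and adapt its steps. Theorem~\ref{thm:lowdim} shows that devices of this kind do work when $d$ is small. A lower bound must therefore allow for them. It cannot assume that the iterates stay in the span of past gradients, that the method commutes with rotations, or that its queries vary continuously.

Let $\F$ be the class of objectives in \eqref{prob} with $\|x^*\|\le R$, let $\Q\subset\F$ consist of the quadratic ones, and put $\kappa=L/\eps\ge1$. Consider a deterministic method with piecewise Lipschitz rules that makes $N$ oracle calls in $r$ rounds. Theorem~\ref{thm:dichotomy} states that if it is $(K/\eps)$-Lipschitz on $\F$, with $K\ge2$, and locates $x_\eps$ within $R/4$ on $\Q$, then
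\[
r\ \ge\ \frac{c\,\kappa}{\log K}\qquad\text{or}\qquad N\ \ge\ \frac{c\,d}{\log K}.
\]
Here and below, $c$ and $C$ are positive absolute constants. For fixed $K$, the method must thus take, up to a constant, as many rounds as the gradient method or as many gradients as are needed to read the Hessian. Table~\ref{tab} lists the consequences.

\begin{table}[ht]
\centering
\caption{Oracle calls needed to locate $x_\eps$ within $R/4$, for deterministic methods with piecewise Lipschitz rules. Stable means $(2/\eps)$-Lipschitz on $\F$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Stable & Accurate on & Dimension & Number of calls\\
\midrule
not required & $\F$ & any & $\mathcal O(\sqrt\kappa)$ (classical \cite{Nes})\\
yes & $\Q$ & any & $\Theta(\min\{\kappa,d\})$\\
yes & $\F$ & $d\ge\kappa$ & $\Theta(\kappa)$\\
yes & $\F$ & any & $\mathcal O\big(d^2(4d)^d\log(2d\kappa)\big)$\\
\bottomrule
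\end{tabular}
\end{table}

The lower bound comes from three observations. First, accuracy forces a map built from the output of the method to have Brouwer degree $\det U_1\cdots\det U_T$, where the $U_i$ are orthogonal matrices hidden in the objective. Second, with few queries this sign remains uncorrelated with every low-degree polynomial in the $U_i$. The Jacobian of the method must therefore contain terms of high degree in the Hessian. Third, a first-order oracle does not reveal the Hessians at the query points. They can be changed independently of one another, and terms of high degree then produce exponential amplification.

\subsection{Outline of the paper}

Section~\ref{sec:general} defines the class of methods and proves the general lower bound. Section~\ref{sec:particular} applies it to a fixed Tikhonov parameter, with matching algorithms, and to the schedules $\eps_k\sim k^{-p}$. Section~\ref{sec:lowdim} constructs the stable algorithm for low dimension. Section~\ref{sec:conclusion} states what remains open. Standard tools are collected in the appendix.

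\section{Stable first-order methods and the general lower bound}\label{sec:general}

\subsection{Methods and their Lipschitz constants}

Fix $d\ge1$ and $L,R>0$. As above, $\F$ is the set of convex functions on $\R^d$ with $L$-Lipschitz gradient that have a minimizer of norm at most $R$. The subset $\Q$ of quadratic functions consists, up to additive constants, of linear least-squares objectives.

\begin{definition}\label{def:method}
Let $\Omega=(\R\times\R^d)^N$. A \emph{method} $A$ with $N$ calls in $r$ rounds consists of a partition of $\{1,\dots,N\}$ into $r$ consecutive nonempty blocks, called rounds, and of rules $Y_1,\dots,Y_{N+1}\colon\Omega\to\R^d$. For $k\le N$, the point $Y_k(a)$ depends only on the entries of $a$ from rounds earlier than that of $k$. On a differentiable function $f$ the method computes
\[
y_k=Y_k(a),\qquad a_k=\big(f(y_k),\nabla f(y_k)\big),\qquad k=1,\dots,N,
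\]
and returns $A(f)=Y_{N+1}(a)$. We call $a$ the \emph{transcript} of $f$. We always assume:
\begin{enumerate}
\item[$(\mathcal P)$] Each rule, as a function of the entries on which it may depend, is \emph{piecewise Lipschitz}: its domain is a countable union of Borel sets on each of which it is Lipschitz.
\end{enumerate}
\end{definition}

Assumption $(\mathcal P)$ imposes no bound on the Lipschitz constants and no continuity across pieces. Piecewise Lipschitz maps are closed under composition. They include all semialgebraic maps, the elementary functions and rounding. Hence $(\mathcal P)$ allows line searches, restarts, quasi-Newton updates, coordinatewise step sizes and closed-loop choices of the Tikhonov parameter.

\begin{definition}
$\Lip(A)$ is the least $M\in[0,+\infty]$ such that $\|A(f)-A(\tilde f)\|\le M\Delta(f,\tilde f)$ for all $f,\tilde f\in\F$ with $\Delta(f,\tilde f)<\infty$. It equals $+\infty$ if no finite $M$ has this property.
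\end{definition}

We may assume that the points $Y_1(a),\dots,Y_N(a)$ are distinct for every $a$. Indeed, when a point is requested a second time, one can reuse its answer and spend the call on the first unused point of a fixed list. This preserves the output, the rounds and $(\mathcal P)$.

\subsection{Preparatory results}

We first record the classical facts about the viscosity curve.

\begin{lemma}\label{lem:visc}
For $f,\tilde f\in\F$ we have $\|x_\eps\|\le\|x^*\|$ and $x_\eps\to x^*$ as $\eps\to0$, and \eqref{stab} holds.
\end{lemma}

\begin{proof}
For the first two statements see \cite{Att96} or \cite[Lemma 2.1]{AHN}. The $\eps$-strongly convex function $\tilde f+\frac\eps2\|\cdot\|^2$ has a gradient of norm at most $\Delta(f,\tilde f)$ at $x_\eps(f)$. This gives \eqref{stab}.
\end{proof}

Fix a method $A$. By $(\mathcal P)$ and Lipschitz extension, there is a countable Borel partition $\Omega=\bigcup_j\Omega_j$ with the following property. On $\Omega_j$, each $Y_k$ agrees with a globally Lipschitz map $Y_k^j$ that depends only on the entries allowed for $Y_k$.

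Call $a\in\Omega_j$ \emph{regular} if it is a Lebesgue density point of $\Omega_j$ and all the maps $Y_k^j$ are differentiable at $a$. In that case write $DY_k(a)=DY_k^j(a)$. By the theorems of Lebesgue and Rademacher, the regular points form a Borel set with null complement. The maps $DY_k$ are Borel on this set.

Transcripts of quadratics satisfy algebraic identities and could all be irregular. A small perturbation removes this difficulty. Let $\mathcal V$ be the finite-dimensional space of functions $e^{-\|x\|^2}P(x)$, where $P$ is a polynomial of degree at most $2N-1$. All derivatives of these functions are bounded.

\begin{lemma}\label{lem:generic}
Let $f$ be differentiable. For almost every $\psi\in\mathcal V$, the transcript of $f+\psi$ is regular.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be distinct. As $\ell$ ranges over the affine functions, the function
\[
e^{-\|x\|^2}\ell(x)\prod_{i\ne k}\|x-y_i\|^2\in\mathcal V
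\]
takes an arbitrary value and gradient at $y_k$, and it vanishes with its gradient at the other points. So values and gradients at $N$ distinct points can be prescribed freely within $\mathcal V$.

Let $\psi$ be a nondegenerate Gaussian vector in $\mathcal V$, and run the method on $f+\psi$. Given $a_1,\dots,a_{k-1}$, the points $y_1,\dots,y_k$ are known. By Lemma~\ref{lem:cond}(i), $\psi$ is then a nondegenerate Gaussian on the affine subspace compatible with these answers. The answer $a_k$ is its image under a surjective affine map, so it has a conditional density. The whole transcript therefore has a density on $\Omega$, and is almost surely regular.
\end{proof}

We now linearize the method. Let $a$ be regular, with query points $y_k=Y_k(a)$ and gradient entries $g_k$. Let $H=(H_1,\dots,H_N)$ be symmetric matrices and let $v\in\R^d$. Define, round by round,
\begin{equation}\label{lin}
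\dot y_k=DY_k(a)\,\dot a,\qquad
\dot a_k=\big(\langle g_k,\dot y_k\rangle-\langle v,y_k\rangle,\ H_k\dot y_k-v\big),
\end{equation}
and put $J_a(H)v=DY_{N+1}(a)\,\dot a$. This defines a matrix $J_a(H)$ that is polynomial in $H$.

The vectors $\dot y_k$ of a given round do not involve the matrices of that round. The corresponding $\dot a_k$ are therefore affine in those matrices, and so is everything computed later. Thus
\begin{equation}\label{affine}
\text{$J_a(H)$ is jointly affine in the matrices of any one round, the others being fixed.}
\end{equation}

Call $f$ \emph{interior} if it is $C^2$, the spectra of its Hessians lie in one compact subinterval of $(0,L)$, and its minimizer has norm less than $R$. Adding a $C^2$ function whose gradient and Hessian are uniformly small enough keeps $f$ interior.

\begin{lemma}\label{lem:lin}
Assume that $M=\Lip(A)<\infty$. Let $f$ be interior, with regular transcript $a$ and query points $y_k$.
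\begin{enumerate}
\item[\rm(i)] With $H_k=\nabla^2f(y_k)$, every $v\in\R^d$ satisfies
\[
A(f-t\langle v,\cdot\rangle)=A(f)+tJ_a(H)v+o(t)\qquad(t\downarrow0).
\]
\item[\rm(ii)] $\|J_a(H)\|\le M$ for every choice of symmetric matrices with $0\preceq H_k\preceq LI$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a\in\Omega_j$, and let $\dot a$ be given by \eqref{lin}. Since $a$ is a density point, there are $a^t\in\Omega_j$ with $a^t=a+t\dot a+o(t)$. Then
\[
y_k^t:=Y_k(a^t)=y_k+t\dot y_k+o(t),\qquad Y_{N+1}(a^t)=A(f)+tJ_a(H)v+o(t).
\]
By Taylor's formula and \eqref{lin}, the value and gradient of $f-t\langle v,\cdot\rangle$ at $y_k^t$ equal $a_k^t+o(t)$.

Choose smooth functions $\chi_k$ with disjoint compact supports, such that $\chi_k=1$ near $y_k$. There are affine functions $\ell_k^t$, with coefficients $o(t)$, for which
\[
f^t=f-t\langle v,\cdot\rangle+\sum_k\chi_k\ell_k^t
\]
has value and gradient exactly $a_k^t$ at $y_k^t$, for every $k$. By induction on the rounds, the transcript of $f^t$ is $a^t$. Hence $A(f^t)=Y_{N+1}(a^t)$. For small $t$, both $f^t$ and $f-t\langle v,\cdot\rangle$ belong to $\F$, and their distance is $o(t)$. Since $M<\infty$, their outputs differ by $o(t)$. This proves (i).

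(ii) By continuity, we may assume that $0\prec H_k\prec LI$. Take a smooth $\zeta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\delta>0$ put
\[
\omega_\delta(u)=\zeta\Big(\frac{\log\|u\|}{\log\delta}\Big),\qquad\omega_\delta(0)=1 .
\]
This function equals $1$ for $\|u\|\le\delta^2$ and $0$ for $\|u\|\ge\delta$. Uniformly in $u$,
\[
\|u\|\,\|\nabla\omega_\delta(u)\|+\|u\|^2\|\nabla^2\omega_\delta(u)\|=\mathcal O(1/|\log\delta|).
\]
Define
\[
\tilde f(x)=f(x)+\frac12\sum_k\omega_\delta(x-y_k)\big\langle(H_k-\nabla^2f(y_k))(x-y_k),\,x-y_k\big\rangle .
\]
For small $\delta$ the balls $B(y_k,\delta)$ are disjoint. On the $k$th ball,
\[
\nabla^2\tilde f=(1-\omega_\delta)\nabla^2f(y_k)+\omega_\delta H_k+o(1)
\]
uniformly as $\delta\to0$. Also $\Delta(f,\tilde f)=\mathcal O(\delta)$. Thus $\tilde f$ is interior for small $\delta$.

At each $y_k$ the function $\tilde f$ has the same value and gradient as $f$, so its transcript is $a$. Its Hessian at $y_k$ is $H_k$. Part (i), applied to $\tilde f$, and the definition of $M$ give $\|J_a(H)v\|\le M\|v\|$.
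\end{proof}

\subsection{The lower bound for a general method}

The next theorem asks very little of the method in terms of accuracy. It only has to halve the a priori error on quadratics of moderate condition number.

\begin{theorem}\label{thm:main}
Let $A$ be a deterministic method satisfying $(\mathcal P)$, with $N$ calls in $r$ rounds. Let $\mu>0$ and let $T\ge1$ be an integer such that
\[
8NT\le d\qquad\text{and}\qquad 2000\,\mu\,rT\le L .
\]
Suppose that $\|A(f)-x^*\|\le R/2$ for every $f\in\Q$ whose Hessian has its spectrum in $[\mu,161T^2\mu]$. Then
\begin{equation}\label{mainbound}
\Lip(A)\ \ge\ \frac1{26\,\mu\sqrt T}\left(\frac{L}{2000\,\mu\,rT}\right)^{T/2}.
\end{equation}
\end{theorem}

\begin{proof}
Assume that $M=\Lip(A)<\infty$. We also assume that $T\le3r$, and treat the other case at the end. Put
\[
m=4N,\qquad n=2T,\qquad\lambda=10\mu n^2=40\mu T^2,\qquad\theta=\frac{8\lambda}{L}.
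\]
Since $T\le3r$, we have $L\ge666\mu T^2$, and so $\theta\le1/2$.

\medskip\noindent\emph{Step 1: a twisted chain.}
We have $nm\le d$. Split the first $nm$ coordinates of $x\in\R^d$ into blocks $x^{(0)},\dots,x^{(n-1)}\in\R^m$. For $U=(U_1,\dots,U_T)\in O(m)^T$, set $U_i=I$ when $i>T$, and define the symmetric matrix $Q_U$ by
\[
\langle Q_Ux,x\rangle=\lambda\sum_{i=1}^{n-1}\|x^{(i)}-U_ix^{(i-1)}\|^2 .
\]
Then $0\preceq Q_U\preceq4\lambda I$. Because the $U_i$ are orthogonal, expanding the squares shows that $Q_U$ is an affine function of their entries. For $b\in\R^m$ let
\[
f_{U,b}(x)=\tfrac12\langle Q_Ux,x\rangle+\tfrac\mu2\|x\|^2-\langle b,x^{(0)}\rangle .
\]
Its Hessian has its spectrum in $[\mu,161T^2\mu]$.

Put $W_0=I$ and $W_i=U_i\cdots U_1$. The substitution $x^{(i)}=W_iz^{(i)}$ removes the matrices $U_i$. The minimizer of $f_{U,b}$ therefore has blocks $c_iW_ib$, and its remaining coordinates are zero. Here $(c_0,\dots,c_{n-1})^\top$ is the first column of $(\lambda\mathcal L+\mu I)^{-1}$, and $\mathcal L$ is the Laplacian of the path with $n$ vertices.

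The $c_i$ are nonnegative by the discrete maximum principle. Summing the equations that define them, first over all indices and then over indices $j\ge i\ge1$, gives
\[
\mu\sum_jc_j=1,\qquad\lambda(c_{i-1}-c_i)=\mu\sum_{j\ge i}c_j\in[0,1].
\]
So the $c_i$ have mean $1/(\mu n)$ and oscillation at most $n/\lambda=1/(10\mu n)$. Hence
\[
\frac{0.9}{\mu n}\le c_i\le\frac{1.1}{\mu n}.
\]

Restrict $b$ to the closed ball $D\subset\R^m$ of radius $B=0.9R\mu\sqrt n$ centered at $0$. Then $\|x^*\|\le0.99R$, so $f_{U,b}\in\Q$. The operator
\[
\Pi x=\frac1{\sqrt T}\sum_{i=T}^{2T-1}x^{(i)}
\]
has norm one. Since $W_i=W_T$ for $i\ge T$,
\begin{equation}\label{signal}
\Pi x^*=\bar c\,W_Tb,\qquad\text{where}\quad \bar c=\frac1{\sqrt T}\sum_{i\ge T}c_i,\quad\bar c\,B\ge\frac{0.81}{\sqrt2}R>0.57R .
\end{equation}

From now on $U$ is Haar distributed on $O(m)^T$, and $b$ is uniform on $D$ and independent of $U$. The transcript of $f_{U,b}+\psi$ is a Borel function of $(U,b,\psi)$. By Lemma~\ref{lem:generic} and Fubini's theorem, for almost every $\psi\in\mathcal V$ it is regular for almost every $(U,b)$. Fix such a $\psi$, so small that
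\[
\sup\|\nabla^2\psi\|\le\frac\mu2,\qquad\sup\|\nabla\psi\|\le\frac{\mu R}{200},\qquad M\sup\|\nabla\psi\|\le\frac R{50}.
\]
Adding $\psi$ moves the minimizer by at most $R/200$. Thus all the functions $f_{U,b}+\psi$ are interior.

\medskip\noindent\emph{Step 2: accuracy determines a degree.}
The map
\[
\Phi_U\colon D\to\R^m,\qquad\Phi_U(b)=\Pi A(f_{U,b}+\psi),
\]
is $M$-Lipschitz. The accuracy assumption and the choice of $\psi$ give $\|\Phi_U(b)-\bar c\,W_Tb\|\le0.52R$. By \eqref{signal}, for $b\in\partial D$ the segment from $\Phi_U(b)$ to $\bar c\,W_Tb$ avoids the open ball of radius $\rho=R/20$ about $0$.

Let $s(U)=\det W_T=\prod_{i=1}^T\det U_i\in\{-1,1\}$. Theorem~\ref{thm:degree} yields
\[
\int_D\mathbf 1_{\{\|\Phi_U(b)\|<\rho\}}\det D\Phi_U(b)\,db=s(U)\operatorname{vol}B(0,\rho).
\]
Multiply by $s(U)$, divide by the volume of $D$, and average over $U$:
\begin{equation}\label{degid}
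\E\Big[s(U)\,\mathbf 1_{\{\|\Phi_U(b)\|<\rho\}}\det D\Phi_U(b)\Big]=\Big(\frac\rho B\Big)^m .
\end{equation}

\medskip\noindent\emph{Step 3: stability gives a bounded polynomial representation.}
Let $a$ be the transcript of $f_{U,b}+\psi$, with query points $y_k$, and put $G_k=\mu I+\nabla^2\psi(y_k)$. Let $e_1,\dots,e_m\in\R^d$ be the coordinate vectors of the block $x^{(0)}$. By Lemma~\ref{lem:lin}(i), the $l$th column of $D\Phi_U(b)$ is almost surely
\[
\Pi\,J_a\big((G_k+Q_U)_{k\le N}\big)\,e_l .
\]

Let $\beta_{jl}$, for $1\le j\le r$ and $1\le l\le m$, be independent Bernoulli variables of mean $\theta$, independent of $(U,b)$. Write $j(k)$ for the round of the $k$th call, and set
\[
z_l=\Pi\,J_a\Big(\big(G_k+\theta^{-1}\beta_{j(k)l}\,Q_U\big)_{k\le N}\Big)e_l,\qquad Z=\det(z_1,\dots,z_m).
\]
The random variable $Z$ has three properties.
\begin{enumerate}
\item[(a)] $|Z|\le M^m$. Indeed, the matrices substituted in $J_a$ lie between $0$ and $(3\mu/2+L/2)I\preceq LI$. Lemma~\ref{lem:lin}(ii) gives $\|z_l\|\le M$, and Hadamard's inequality applies.
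\item[(b)] The mean of $Z$ over $\beta$ is $\det D\Phi_U(b)$. By \eqref{affine} and independence across rounds, the mean of $z_l$ is the $l$th column of $D\Phi_U(b)$. Different columns use independent variables, and the determinant is multilinear.
\item[(c)] $Z$ is a polynomial in the entries of $U$, of degree at most $|\beta|:=\sum_{j,l}\beta_{jl}$, whose coefficients are Borel functions of $(a,\beta)$. Indeed, $a$ determines the $G_k$, and by \eqref{affine} the column $z_l$ has degree at most $\sum_j\beta_{jl}$ in $Q_U$.
\end{enumerate}
By (b), we may replace $\det D\Phi_U(b)$ by $Z$ in \eqref{degid}.

\medskip\noindent\emph{Step 4: terms of low degree cancel exactly.}
Fix $b$ and $\beta$. At each query point $y_k$, reveal the vectors $U_iy_k^{(i-1)}$ and $U_i^\top y_k^{(i)}$ for $1\le i\le T$. They determine the answer $a_k$. Let $\mathcal G$ be the $\sigma$-field generated by all the revealed vectors. The transcript $a$, the point $\Phi_U(b)$ and the coefficients in (c) are $\mathcal G$-measurable.

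Given $\mathcal G$, the matrix $U_i$ is known on the subspace
\[
E_i=\operatorname{span}\big\{y_k^{(i-1)},\,U_i^\top y_k^{(i)}:k\le N\big\},\qquad\dim E_i\le2N .
\]
By Lemma~\ref{lem:cond}(ii), the conditional law of $U$ is unchanged if $U_i$ is multiplied on the right by an orthogonal matrix that fixes $E_i$ pointwise.

Consider a monomial of degree less than $2NT$ in the entries of $U$. For some $i$ it involves fewer than $2N$ columns of $U_i$. As $m=4N$, there is a unit vector $w\in\R^m$ orthogonal to $E_i$ and to the coordinate vectors that index these columns. The substitution
\[
U_i\mapsto U_i(I-2ww^\top)
\]
preserves the conditional law and the monomial, and changes the sign of $s(U)$. The product of $s(U)$ and the monomial therefore has conditional mean zero. By (c),
\[
\E\big[s(U)\,\mathbf 1_{\{\|\Phi_U(b)\|<\rho\}}\,Z\bigm|\mathcal G\big]=0\qquad\text{whenever }|\beta|<2NT .
\]

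\medskip\noindent\emph{Step 5: conclusion.}
Combining \eqref{degid}, Step 4 and (a), and noting that $2NT=mT/2$, we obtain
\begin{equation}\label{tail}
\Big(\frac\rho B\Big)^m\le M^m\,\mathbb P\big(|\beta|\ge mT/2\big).
\end{equation}
The variable $|\beta|$ is a sum of $rm$ independent Bernoulli variables. A union bound gives
\[
\mathbb P\big(|\beta|\ge mT/2\big)\le\binom{rm}{mT/2}\theta^{mT/2}\le\Big(\frac{2e\,r\theta}{T}\Big)^{mT/2}\le\Big(\frac{2000\,\mu\,rT}{L}\Big)^{mT/2},
\]
because $\theta=320\mu T^2/L$ and $640e<2000$. Finally,
\[
\frac\rho B=\frac1{18\mu\sqrt{2T}}\ge\frac1{26\mu\sqrt T}.
\]
Taking $m$th roots in \eqref{tail} proves \eqref{mainbound} for $T\le3r$.

If $T>3r$, the hypotheses also hold with $T$ replaced by $3r$. For that value the probability in \eqref{tail} is zero, since $|\beta|\le rm$. This is a contradiction, so $\Lip(A)=+\infty$ and \eqref{mainbound} holds again.
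\end{proof}

\begin{remark}
The cancellation in Step 4 is exact, so no error term has to be made small by increasing the dimension. This is why a factor exponential in $T$ is obtained in dimension only $8NT$. It is also the reason for using a full determinant. The mean of a single Jacobian entry is constrained by accuracy too, but the corresponding entry of $W_T$ is not protected by the reflection symmetry.
\end{remark}

\section{Complexity bounds for particular cases}\label{sec:particular}

\subsection{A fixed Tikhonov parameter}

\begin{theorem}\label{thm:dichotomy}
Let $\eps>0$, $\kappa=L/\eps$ and $K\ge2$. All methods are deterministic and satisfy $(\mathcal P)$.
\begin{enumerate}
\item[\rm(i)] Let $A$ make $N$ calls in $r$ rounds, with $\Lip(A)\le K/\eps$. Suppose that it satisfies one of the two guarantees
\begin{align}
\|A(f)-x_\eps(f)\|&\le R/4&&\text{for all }f\in\Q,\label{acc1}\\
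f(A(f))-\min f&\le\eps R^2&&\text{for all }f\in\Q.\label{acc2}
\end{align}
Then
\begin{equation}\label{dich}
\min\Big\{\frac\kappa r,\ \frac dN\Big\}\le C\log K .
\end{equation}
\item[\rm(ii)] There is a method with $\lceil(\kappa+1)\log4\rceil$ calls and $\Lip(A)\le1/\eps$ that satisfies the inequality in \eqref{acc1} on all of $\F$.
\item[\rm(iii)] There is a method with $d+1$ calls in one round and $\Lip(A)\le2/\eps$ that returns $x_\eps(f)$ for every $f\in\Q$.
\end{enumerate}
In particular, for $\kappa\ge1$, the least number of calls compatible with \eqref{acc1} and $\Lip(A)\le K/\eps$ lies between $c\min\{\kappa,d\}/\log K$ and $C\min\{\kappa,d\}$.
\end{theorem}

\begin{proof}
(i) Put $\mu=8\eps$, and let $f\in\Q$ have Hessian $Q\succeq\mu I$. Then
\[
\|x_\eps-x^*\|=\|\eps(Q+\eps I)^{-1}x^*\|\le R/9,
\]
so \eqref{acc1} implies $\|A(f)-x^*\|\le R/2$. By strong convexity, \eqref{acc2} implies the same.

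Let $T$ be the least integer with $2^T>208K$, so that $T\le C\log K$. Suppose that both $8NT\le d$ and $256000\,rT\le\kappa$. Then $L/(2000\mu rT)\ge16$, and Theorem~\ref{thm:main} gives
\[
\eps\Lip(A)\ge\frac{4^T}{208\sqrt T}\ge\frac{2^T}{208}>K .
\]
This is a contradiction. One of the two inequalities therefore fails, which is \eqref{dich}.

(ii) Take $s=1/(L+\eps)$, $u_0=0$ and $u_{k+1}=u_k-s\nabla\varphi_\eps(u_k)$. The iteration map is a contraction with factor $1-s\eps=1-1/(\kappa+1)$. As $\|x_\eps\|\le R$, the error is at most $R/4$ after the stated number of steps. For two objectives,
\[
\|u_{k+1}-\tilde u_{k+1}\|\le(1-s\eps)\|u_k-\tilde u_k\|+s\Delta(f,\tilde f).
\]
By induction, $\|u_k-\tilde u_k\|\le\Delta(f,\tilde f)/\eps$.

(iii) Put $t=2\sqrt d\,\kappa R$. Query $0$ and the points $te_i$, where $(e_i)$ is the standard basis of $\R^d$. Let $b=-\nabla f(0)$, and form the matrix with columns $(\nabla f(te_i)+b)/t$. Let $Q$ be its Frobenius projection onto the cone of symmetric positive semidefinite matrices. Return $(Q+\eps I)^{-1}b$. For quadratic $f$ this point is $x_\eps$.

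For $f,\tilde f\in\F$ at distance $\sigma$, we have $\|b\|\le LR$, $\|b-\tilde b\|\le\sigma$ and $\|Q-\tilde Q\|\le2\sqrt d\,\sigma/t$. By the resolvent identity, the outputs differ by at most
\[
\frac\sigma\eps+\frac{2\sqrt d\,\sigma}{t}\cdot\frac{LR}{\eps^2}=\frac{2\sigma}\eps .
\]
The last assertion of the theorem follows from (i)--(iii) and $r\le N$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(i)] In part (i), accuracy is used only on quadratics of condition number $\mathcal O(\log^2K)$. On these, conjugate gradients halve the distance to $x^*$ in $\mathcal O(\log K)$ steps. Stability thus prevents more than acceleration. With fewer than $cd/\log K$ calls, a stable method cannot exploit the fact that the actual curvature is far below $L$.
\item[(ii)] The factor $\log K$ can sometimes be removed. Suppose that $K=\kappa^\alpha$ and $d\le\kappa^{1-\gamma}$, with $\alpha,\gamma>0$ fixed and $\kappa$ large. If $T=\lfloor d/(8N)\rfloor\ge1$, then $rT\le d/8$, and Theorem~\ref{thm:main} gives
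\[
\kappa^\alpha\ge\frac{(\kappa^\gamma/2000)^{T/2}}{208\sqrt T}.
\]
This bounds $T$ in terms of $\alpha$ and $\gamma$. In this range, polynomial stability already costs $\Omega(d)$ calls.
\end{enumerate}
\end{remark}

\subsection{\texorpdfstring{$\eps_k$ of order $1/k^p$, $1<p\le2$}{Polynomial schedules}}

The value rates obtained for \eqref{triga} in \cite{AHN} are of order $k^{-p}$. The following consequence of Theorem~\ref{thm:dichotomy} applies to any scheme in our class with such a rate, however its inertia, step sizes and Tikhonov parameters are chosen.

\begin{corollary}\label{cor:schedule}
Let $1<p\le2$ and $C_0>0$. Let $A_k$ be a deterministic method on $\R^d$ that satisfies $(\mathcal P)$, makes at most $k$ calls, and guarantees
\[
f(A_k(f))-\min f\le\eps_kR^2\quad\text{on }\Q,\qquad\text{where }\eps_k=C_0Lk^{-p}.
\]
Then
\[
\max\{2,\ \eps_k\Lip(A_k)\}\ \ge\ \exp\Big(c\min\Big\{\frac{k^{p-1}}{C_0},\ \frac dk\Big\}\Big).
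\]
\end{corollary}

\begin{proof}
If the left-hand side is finite, take it as $K$ in \eqref{dich}, with $\kappa=k^p/C_0$ and $r\le N\le k$.
\end{proof}

For every $p>1$, the Lipschitz constant is therefore superpolynomial in $k$ as soon as $d/(k\log k)\to\infty$. Up to the logarithm, this is the whole range $d\gtrsim k$ in which the classical lower bounds \cite{NY,Nes} certify the optimality of Nesterov's rate.

\section{A stable algorithm in low dimension}\label{sec:lowdim}

Some condition on the dimension is indispensable in the lower bounds, even when accuracy is required on all of $\F$. To show this we start from the identity $x_\eps=\nabla\varphi_\eps^*(0)$, where $\varphi_\eps^*$ is the Fenchel conjugate. We replace the conjugate by a maximum over a fixed lattice, which can be computed exactly. We then average finite differences of this maximum, in the spirit of the Steiner point of a convex body. The queries jump as $f$ varies, but the output does not.

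Let $0<\eps\le L$, $\kappa=L/\eps$ and $0<\eta\le1$, and let $q\ge1$ be an integer. Put
\[
\ell=\frac{\eps\eta R}{d},\qquad h=\frac{\eta R}{qd\sqrt{\kappa+1}},\qquad
\Lambda=h\mathbb Z^d\cap[-(\kappa+1)R,(\kappa+1)R]^d .
\]
Let $F_i^\pm$ be the face $\{b_i=\pm\ell/2\}$ of the cube $[-\ell/2,\ell/2]^d$. Divide each face into $q^{d-1}$ equal cubes, and let $\Gamma_i^\pm$ be the set of their centers. The algorithm is
\begin{equation}\label{alg}
\begin{cases}
\displaystyle V(b)=\max_{y\in\Lambda}\big\{\langle b,y\rangle-\varphi_\eps(y)\big\},& b\in\bigcup_i(\Gamma_i^+\cup\Gamma_i^-),\\[3mm]
\displaystyle A(f)_i=\frac1{\ell\,q^{d-1}}\Big(\sum_{b\in\Gamma_i^+}V(b)-\sum_{b\in\Gamma_i^-}V(b)\Big),& i=1,\dots,d .
\end{cases}
\end{equation}
As elsewhere, we count only oracle calls.

\begin{theorem}\label{thm:lowdim}
Algorithm \eqref{alg} can be implemented as a deterministic method satisfying $(\mathcal P)$ with at most $Cd^2(2q)^d\log(2qd\kappa/\eta)$ calls. It satisfies
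\[
\|A(f)-x_\eps(f)\|\le\eta R\quad\text{for all }f\in\F,
\qquad\Lip(A)\le\frac1\eps\Big(1+\frac{2d}q\Big).
\]
\end{theorem}

\begin{proof}
\emph{Number of calls.} By Lemma~\ref{lem:lattice}, each of the $2dq^{d-1}$ values $V(b)$ is computed exactly with at most $2^d\log|\Lambda|+1$ calls. Moreover, $\log|\Lambda|\le Cd\log(2qd\kappa/\eta)$. The query rules are piecewise constant and the output is piecewise affine in the answers, so $(\mathcal P)$ holds.

\emph{Location of the lattice maximizers.} Let $f$ be convex with $L$-Lipschitz gradient and $\|\nabla f(0)\|\le LR$. This covers all convex combinations of elements of $\F$. For $b$ in the cube, let $x(b)$ maximize $\langle b,\cdot\rangle-\varphi_\eps$ over $\R^d$, and let $y(b)$ be any maximizer over $\Lambda$.

The map $b\mapsto x(b)$ is $(1/\eps)$-Lipschitz, $x(0)=x_\eps$, and
\[
\|x(b)\|\le\frac{LR+\|b\|}\eps\le\Big(\kappa+\frac12\Big)R .
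\]
Since $h\le R$, a lattice point nearest to $x(b)$ lies in $\Lambda$. Its distance to $x(b)$ is at most $\sqrt d\,h/2$. Comparing $y(b)$ with this point, and using strong convexity and smoothness, we get
\[
\frac\eps2\|y(b)-x(b)\|^2\le\frac{L+\eps}2\cdot\frac{dh^2}4 .
\]
That is,
\begin{equation}\label{near}
\|y(b)-x(b)\|\le\tau:=\frac{\sqrt d\,\ell}{2q\eps}.
\end{equation}

\emph{Accuracy.} Pair each $b^-\in\Gamma_i^-$ with $b^+=b^-+\ell e_i\in\Gamma_i^+$. The definition of $V$ gives
\[
y(b^-)_i\le\frac{V(b^+)-V(b^-)}\ell\le y(b^+)_i .
\]
By \eqref{near}, $\|y(b^\pm)-x_\eps\|\le\tau+\sqrt d\,\ell/(2\eps)\le\sqrt d\,\ell/\eps$. Each coordinate of $A(f)-x_\eps$ obeys the same bound in absolute value. Hence $\|A(f)-x_\eps\|\le d\ell/\eps=\eta R$.

\emph{Stability.} Let $f,\tilde f\in\F$ be at finite distance $\sigma$. Then $\phi=\tilde f-f$ is $\sigma$-Lipschitz. For $t\in[0,1]$ put $f_t=f+t\phi$, and write $V_t$, $x_t(b)$, $y_t(b)$ for the corresponding objects.

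The function $t\mapsto V_t(b)$ is a maximum of finitely many affine functions. Except at finitely many $t$, its derivative is $-\phi(y_t(b))$. Fix $t$ outside the exceptional values for all the points $b$ in \eqref{alg}, and put
\[
w(b)=-\phi(x_t(b)).
\]
This function is $(\sigma/\eps)$-Lipschitz on the cube. Let $\bar w_i^\pm$ be its mean over $F_i^\pm$. The vector with coordinates $(\bar w_i^+-\bar w_i^-)/\ell$ is the mean of $\nabla w$ over the cube, so its norm is at most $\sigma/\eps$.

By \eqref{near}, $|\partial_tV_t(b)-w(b)|\le\sigma\tau$. Every point of a face is within $\sqrt d\,\ell/(2q)=\eps\tau$ of the center of its subcube. The average of $\partial_tV_t$ over $\Gamma_i^\pm$ therefore differs from $\bar w_i^\pm$ by at most $2\sigma\tau$. It follows that
\[
\Big\|\frac{d}{dt}A(f_t)\Big\|\le\frac\sigma\eps+\sqrt d\,\frac{4\sigma\tau}\ell=\frac\sigma\eps\Big(1+\frac{2d}q\Big).
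\]
Integrating over $t\in[0,1]$ completes the proof.
\end{proof}

The choice $q=2d$ gives $\Lip(A)\le2/\eps$. The choice $q=1$ gives $\Lip(A)\le3d/\eps$, with a number of calls singly exponential in $d$.

\begin{corollary}\label{cor:fixed}
Fix $d$ and $p>0$, and let $\eps_k=Lk^{-p}$. For all sufficiently large $k$ there is a method $A_k$, depending on $L$ and $R$ and making at most $k$ calls, such that $\Lip(A_k)\le2/\eps_k$. Moreover, for every $f\in\F$,
\[
f(A_k(f))-\min f\le\tfrac32\,\eps_kR^2,\qquad A_k(f)\to x^* .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lowdim} with $\eps=\eps_k$, $q=2d$ and $\eta=k^{-p/2}$. The number of calls is $\mathcal O(\log k)$, with a constant depending on $d$ and $p$. With $x=A_k(f)$,
\[
f(x)-\min f\le\varphi_\eps(x)-\varphi_\eps(x_\eps)+\frac\eps2\|x^*\|^2\le\frac{L+\eps}2\eta^2R^2+\frac\eps2R^2\le\frac32\eps R^2 .
\]
Convergence to $x^*$ follows from $\|x-x_\eps\|\le\eta R$ and Lemma~\ref{lem:visc}.
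\end{proof}

\section{Conclusion, perspective}\label{sec:conclusion}

Among deterministic methods with piecewise Lipschitz rules, retaining the stability of Tikhonov regularization up to a constant factor, while being accurate on least squares, requires order $L/\eps$ rounds or order $d$ gradients. Either is enough. When $d\ge L/\eps$, the regularized gradient method is thus optimal among stable methods, also for accuracy on the whole convex class. In fixed dimension, stability is compatible with minimum-norm selection and with every polynomial value rate.

Three questions remain open. First, we have not determined the complexity for accuracy on all of $\F$ when $\log\kappa\ll d\ll\kappa$. Our lower bound is linear in $d$, while Theorem~\ref{thm:lowdim} is at least exponential in $d$. We do not know whether a polynomially stable method can use only $\mathrm{poly}(d,\log\kappa)$ calls. Second, the proof of Theorem~\ref{thm:main} uses arbitrarily small perturbations, and does not identify the noise level at which the amplification becomes visible. Third, it does not cover randomized methods that are stable only on average, or rules that violate $(\mathcal P)$.

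\appendix
\section{Auxiliary results}

The first statement combines the homotopy invariance of the Brouwer degree with the change of variables formula for Lipschitz maps. See \cite[Chapters 2 and 5]{FG}.

\begin{theorem}[Degree formula]\label{thm:degree}
Let $D\subset\R^m$ be a closed ball centered at $0$, let $\Phi\colon D\to\R^m$ be Lipschitz, and let $W$ be an invertible matrix. Suppose that, for some $\rho>0$,
\[
\|(1-t)\Phi(b)+tWb\|\ge\rho\qquad\text{for all }b\in\partial D,\ t\in[0,1].
\]
Then
\[
\int_D\mathbf 1_{\{\|\Phi(b)\|<\rho\}}\det D\Phi(b)\,db=\operatorname{sign}(\det W)\operatorname{vol}B(0,\rho).
\]
\end{theorem}

\begin{lemma}[Adaptive conditioning]\label{lem:cond}
Suppose that finitely many observations are made in sequence, each chosen as a Borel function of the preceding results.
\begin{enumerate}
\item[\rm(i)] If they are affine functions of a nondegenerate Gaussian vector, then its conditional law is a nondegenerate Gaussian on the affine subspace compatible with the results.
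\item[\rm(ii)] If $U$ is Haar distributed on $O(m)^T$ and the observations have the form $U_iu$ or $U_i^\top u$, then the conditional law of $U$ is uniform on a coset $U^0\prod_iG_i$. Here $G_i$ is the group of orthogonal matrices fixing every $u$ for which $U_iu$ was observed, and every observed vector $U_i^\top u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction. Given the past, the next observation is a fixed map. In (i), conditioning a Gaussian on a fixed affine map gives a Gaussian with full support on the fiber.

In (ii), write $U=U^0g$, where $g$ is conditionally Haar distributed on the current group. Observing $U_iu$ amounts to observing $g_iu$. It leaves $g$ uniform on a left coset of the stabilizer of $u$. Observing $U_i^\top u$ leaves $g$ uniform on a right coset of the stabilizer of $(U_i^0)^\top u$. This set is also a left coset of the stabilizer of the observed vector $U_i^\top u$.
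\end{proof}

The last lemma is the integer centerpoint method \cite{BO}. It relies on Doignon's theorem \cite{Doi}: if every $2^d$ members of a finite family of convex sets in $\R^d$ share a point of $\mathbb Z^d$, then all the members share such a point.

\begin{lemma}\label{lem:lattice}
Let $\Lambda$ be the nonempty intersection of $h\mathbb Z^d$ with a bounded box. The minimum over $\Lambda$ of a differentiable convex function $g$ can be found exactly with at most $2^d\log|\Lambda|+1$ first-order oracle calls.
\end{lemma}

\begin{proof}
Maintain a set $S$ of candidates, initially $\Lambda$. While $S\ne\emptyset$, consider the convex hulls of all subsets of $S$ with more than $(1-2^{-d})|S|$ elements. Any $2^d$ of these hulls share a point of $S$. By Doignon's theorem they all share a lattice point $z$, and $z\in\Lambda$. Query the lexicographically first such point, and replace $S$ by
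\[
S'=\{y\in S:\langle\nabla g(z),y-z\rangle<0\}.
\]
By convexity, every discarded point has value at least $g(z)$. Since $z\notin\operatorname{conv}S'$, we have $|S'|\le(1-2^{-d})|S|$. After $\lfloor2^d\log|\Lambda|\rfloor+1$ calls no candidate remains, and the least observed value is the minimum.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AHN} S.~Adly, V.~T. Ho, H.~N. Nguyen, Accelerated inertial gradient algorithms with vanishing Tikhonov regularization, arXiv:2601.23035, 2026.

\bibitem{AK21} A.~Attia, T.~Koren, Algorithmic instabilities of accelerated gradient descent, NeurIPS 2021, arXiv:2102.02167.

\bibitem{AK22} A.~Attia, T.~Koren, Uniform stability for first-order empirical risk minimization, COLT 2022, arXiv:2207.08257.

\bibitem{Att96} H.~Attouch, Viscosity solutions of minimization problems, SIAM J. Optim. 6 (1996).

\bibitem{ABCR} H.~Attouch, A.~Balhag, Z.~Chbani, H.~Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, J. Differential Equations 311 (2022).

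\bibitem{AL} H.~Attouch, S.~C. L\'aszl\'o, Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution, Math. Methods Oper. Res. 99 (2024).

\bibitem{BO} A.~Basu, T.~Oertel, Centerpoints: a link between optimization and convex geometry, SIAM J. Optim. 27 (2017).

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth, The gradient complexity of linear regression, COLT 2020.

\bibitem{CJY} Y.~Chen, C.~Jin, B.~Yu, Stability and convergence trade-off of iterative optimization algorithms, arXiv:1804.01619, 2018.

\bibitem{CHL} A.~M. Childs, S.-H. Hung, T.~Li, Quantum query complexity with matrix-vector products, ICALP 2021.

\bibitem{Doi} J.-P. Doignon, Convexity in cristallographical lattices, J. Geometry 3 (1973).

\bibitem{FG} I.~Fonseca, W.~Gangbo, \emph{Degree Theory in Analysis and Applications}, Oxford University Press, 1995.

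\bibitem{HRS} M.~Hardt, B.~Recht, Y.~Singer, Train faster, generalize better: stability of stochastic gradient descent, ICML 2016.

\bibitem{KL} M.~Karapetyants, S.~C. L\'aszl\'o, A Nesterov type algorithm with double Tikhonov regularization: fast convergence of the function values and strong convergence to the minimal norm solution, Appl. Math. Optim. 90 (2024).

\bibitem{LHX} H.-L. Li, X.~He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930, 2026.

\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Shehu} Y.~Shehu, Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent, arXiv:2611.40145, 2026.

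\bibitem{SW} A.~Singer, H.-T. Wu, Vector diffusion maps and the connection Laplacian, Comm. Pure Appl. Math. 65 (2012).

\bibitem{Smale} S.~Smale, On the topology of algorithms, I, J. Complexity 3 (1987).

\end{thebibliography}

\end{document}
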